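# Scalar Linear Coding to Minimize Age of Synchronization in Wireless Broadcast Networks with Random Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station keeps $N$ users synchronized with $N$ randomly changing sources over a broadcast erasure channel. We study the minimum Age of Synchronization (AoS) when it may send scalar linear combinations of updates, using feedback from all users. We assume independent erasures, success probabilities bounded away from 0 and 1, individual update rates $O(1/N)$, and total update rate $1-\delta\in[1/2,1]$.

Uncoded scheduling has total AoS $\Omega(N^2)$ once retransmissions overload the channel by a fixed margin. A simple XOR policy achieves $O(\min\{e^{O(1/\delta)},N^2/\ln^2N\})$. Our main result is a converse. Among codes that introduce at most one new update per packet, this bound is optimal up to the constant factor and the constant in the exponent. Every scalar linear code, over any field and with any use of feedback, has total AoS $\Omega(\min\{e^{\Omega(1/\sqrt\delta)},N^2/\ln^4N\})$. The proof extends the minrank bound for random graphs to side information that the encoder shapes adaptively.

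## I. Introduction

Caches, replicated databases and alarm systems hold copies of data that change at unpredictable times. The *Age of Synchronization* of a copy is the time since it stopped agreeing with its source [2], [3]. Unlike the Age of Information (AoI), it stays at zero while the source is unchanged. The AoS summed over all users can therefore remain bounded as a network grows. A basic design question is how much update traffic a lossy channel can carry before this fails.

Tang, Wang, Tang and Song [1] formulated AoS minimization for a broadcast network with Bernoulli updates and unreliable links. They studied a lower bound, a Markov decision process and a Whittle index policy. Their policies send one uncoded update per slot, so a packet heard only by unintended users is wasted.

Overheard packets are known to increase throughput [4], [5], [6]. Wang [7] and Gatzianas, Georgiadis and Tassiulas [8] determined the feedback capacity of several classes of broadcast erasure channels. For many users with independent, identical links, the sum capacity approaches one packet per slot. These results use long blocks for each user and do not determine the best freshness. Benefits of coding for AoI were studied in [9], [10].

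The closest converse comes from index coding [11]. Golovnev, Regev and Weinstein [12] proved that $K$ users with random side information of constant density need $\Omega(K/\ln K)$ scalar linear transmissions over fields of polynomial size. Alon et al. [13] removed the restriction on the field. This covers a code that first sends everything uncoded and then repairs the losses. A general feedback code chooses each combination after seeing all earlier erasures, so its side information is no longer a random graph. To our knowledge, no superpolynomial lower bound in the inverse gap to capacity was known for the age or delay of such codes.

Under the assumptions in the abstract, this paper proves the following.

- **Coding moves the critical load.** Uncoded policies have total AoS $\Omega(N^2)$ when $\sum_n\lambda_n/p_n$ exceeds one by a fixed margin, where $\lambda_n$ is the update rate and $p_n$ the success probability. An XOR policy keeps the total AoS bounded in $N$ whenever $\sum_n\lambda_n\le1-\delta$ for a fixed $\delta>0$.
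- **Approaching the new limit has an exponential cost for systematic codes.** These are codes that introduce at most one new update per packet. For large $N$ their minimum total AoS is $e^{\Theta(1/\delta)}$. At $\delta=0$ it is $\Theta(N^2/\ln^2N)$.
- **No scalar linear code makes the cost polynomial.** For large $N$, every such code has total AoS $e^{\Omega(1/\sqrt\delta)}$ as $\delta\to0$. On a lossless channel, standard queueing bounds give $O(\delta^{-2})$.

We do not close the gap between $1/\sqrt\delta$ and $1/\delta$ for nonsystematic codes. The converse does not cover nonlinear codes or codes that split updates into subpackets.

Section II gives the model and the main theorem. Section III analyzes the XOR policy, Section IV proves the converse, and Section V concludes.

*Notations:* Vectors are in boldface, $[K]=\{1,\dots,K\}$, and $|\mathbf v|$ is the number of nonzero entries of $\mathbf v$. Restriction to a coordinate set $R$ is written $\mathbf v|_R$. We put $\|X\|_3=(\mathbb E|X|^3)^{1/3}$, and $h$ is the binary entropy in nats. The positive constants $c,C$ may change from line to line.

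## II. System Overview

### A. Network Model

In each slot $t=1,2,\dots$, source $n$ generates an update with probability $\lambda_n$. The update is intended for user $n$ and can be sent from slot $t+1$ on. The base station sends one packet per slot, and user $n$ hears it with probability $p_n$. All these events are independent. Throughout,

$$0<p_-\le p_n\le p_+<1,\qquad \rho=\sum_n\lambda_n,\qquad \lambda_{\max}=\max_n\lambda_n .$$

We add to the model of [1] the usual features of coding with feedback. Users store what they overhear, and each reports at the end of every slot whether it heard the packet. Header and feedback overhead is not counted.

**Definition 1.** Regard updates as vectors over a field $\mathbb F$. A *linear policy* sends in slot $t$ a linear combination of the updates generated before $t$, with one scalar coefficient per update. The coefficient vector $\mathbf g_t$ is known to the users. It may depend on past update times, past receptions and private randomness, but not on the contents of updates. A user *holds* an update when the corresponding unit vector lies in the span of the vectors $\mathbf g_t$ it has heard.

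The policy is *systematic* if each packet involves at most one update that no earlier packet involved. It is *uncoded* if each packet involves at most one update.

A systematic policy may mix a new update with arbitrarily many earlier ones. The packet evolution schemes of [7] are systematic in this sense.

### B. Age of Synchronization

All users start synchronized. At the start of slot $t$, consider the updates of source $n$ that are newer than all of its updates held by user $n$. If there are none, $s_n(t)=0$. Otherwise $s_n(t)$ is $t$ minus the generation slot of the oldest of them. For uncoded policies this is the definition in [1].

### C. Problem Formulation

The total AoS of a policy $\pi$ is

$$A(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^T\sum_{n=1}^Ns_n(t).$$

The objective of [1] is $A(\pi)/N$. Let $A^*_{\rm sys}$ and $A^*_{\rm lin}$ be the infima of $A(\pi)$ over systematic policies and over all linear policies.

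### D. Bounds on the Minimum AoS

**Theorem 1.** Let $N\ge2$, $\rho=1-\delta\in[1/2,1]$ and $\lambda_{\max}\le B/N$. There are $c,C>0$, depending only on $p_-,p_+,B$, such that over every field

$$c\min\Big\{e^{c/\delta},\frac{N^2}{\ln^2N}\Big\}\le A^*_{\rm sys}\le C\min\Big\{e^{C/\delta},\frac{N^2}{\ln^2N}\Big\}$$

and

$$c\min\Big\{e^{c/\sqrt\delta},\frac{N^2}{\ln^4N}\Big\}\le A^*_{\rm lin}\le A^*_{\rm sys}.$$

When $\delta=0$, the exponentials are read as $+\infty$.

The upper bound is proved in Section III and the lower bounds in Section IV. We will use the following elementary lemma, proved in Appendix A.

**Lemma 1.** Let $1/2\le\rho\le2$ and $A=A(\pi)<\infty$. Let $y_n(T)$ be the expected number of slots $t\le T$ with $s_n(t)>0$. Then $A\ge1/2$ and

$$\limsup_{T\to\infty}\frac1T\sum_ny_n(T)\le6\sqrt A .$$

After $T$ slots, user $n$ holds in expectation at least $\lambda_n(T-y_n(T))-1$ of its own updates.

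**Corollary 1.** If $1/2\le\rho\le2$, every uncoded policy satisfies

$$6\lambda_{\max}\sqrt{A(\pi)}\ge p_-\Big(\sum_n\frac{\lambda_n}{p_n}-1\Big).$$

*Proof.* The expected number of its own updates that user $n$ holds is at most $p_n$ times the expected number of slots devoted to it. Divide the last bound of Lemma 1 by $p_nT$, sum over $n$, and let $T\to\infty$. ∎

For example, take $p_n=1/2$ and $\lambda_n=0.6/N$. Every uncoded policy has total AoS $\Omega(N^2)$, whereas $A^*_{\rm sys}=O(1)$.

## III. Clique-Based Coding Policy

### A. The Policy

The policy works in rounds and uses the classical idea of sending the sum over a clique of the side information graph [5], [11]. Over $\mathbb F_2$ the sum is an XOR. The policy is systematic, runs in polynomial time per slot, and needs no knowledge of $\lambda_n$ or $p_n$.

**Algorithm 1 (one round).**

1. The *batch* consists of the users whose sources changed during the previous round, each with its newest update from that round. The first batch is empty. A round with an empty batch consists of one idle slot.
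2. Send each batch update once, uncoded. Users that miss their own update are *pending*. Two users are *adjacent* if each heard the other's update.
3. While some user is pending, do the following.
   - Start with all pending users as candidates.
   - Pick a candidate with the most neighbors among the candidates, and keep only its neighbors as candidates. Repeat until no candidate remains.
   - Send the sum of the updates of the picked users. Each picked user that hears it decodes and stops being pending.

**Lemma 2.** A round with a given batch of $m$ users has a length $L\ge\max\{1,m\}$ satisfying

$$\|L\|_3\le m+C\frac{m+3}{\ln(m+3)},$$

where $C$ depends only on $p_-$.

The proof is in Appendix B.

### B. AoS Performance

**Theorem 2.** There is a constant $C$, depending only on $p_-$, with the following property. If $\rho\le1$ and $a\ge3$ satisfies

$$\min\{1,\ 1-\rho+a/N\}\ge C/\ln a, \tag{1}$$

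then Algorithm 1 has total AoS at most $Ca^2$.

Taking $a=e^{C'/\delta}$ or $a=C'N/\ln N$ for a large constant $C'$ gives the upper bound in Theorem 1. No bound on $\lambda_{\max}$ is needed here.

*Proof.* Let $L_j$ and $m_j$ be the length and batch size of round $j$, with $L_0=0$. Condition on $L_1,\dots,L_j$ and write $L=L_j$. These lengths do not depend on the updates generated in round $j$. Hence $m=m_{j+1}$ is a sum of independent indicators, with mean

$$\mu(L)=\sum_n\big(1-(1-\lambda_n)^L\big)\le\rho\sum_{i=0}^{L-1}(1-\rho/N)^i\le L \tag{2}$$

by concavity in $\lambda_n$. Its fourth central moment is at most $\mu+3\mu^2\le4L^2$, so $\|m\|_3\le\mu(L)+\sqrt{2L}$. Since $x/\ln x$ increases for $x\ge3$, we have $(m+3)/\ln(m+3)\le(m+L+3)/\ln(L+3)$. Lemma 2 now gives the conditional bound

$$\|L_{j+1}\|_3\le\mu(L)+C_0L/\ln(L+3). \tag{3}$$

Suppose $L\ge a$. At least a third of the indices in (2) satisfy $i\ge a/2$, so

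$$\frac{\mu(L)}L\le\rho-\frac\rho3\big(1-e^{-\rho a/(2N)}\big)\le1-c\min\{1,1-\rho+a/N\}.$$

If the constant in (1) is large enough, (3) is then at most $(1-1/\ln a)L$. If instead $L<a$, the cube of (3) is at most $L^3+CL^3/\ln(L+3)\le L^3+Ca^2L/\ln a$. In both cases,

$$\mathbb E[L_{j+1}^3\mid L_1,\dots,L_j]\le L_j^3-\frac{L_j^3-Ca^2L_j}{\ln a}. \tag{4}$$

Let $\nu\le T$ be the round containing slot $T$. Summing (4) up to this bounded stopping time, and using $L_1=1$ and $\ln a\ge1$, gives

$$\mathbb E\sum_{j\le\nu+1}L_j^3\le\ln a+Ca^2(T+\mathbb EL_\nu).$$

Lemma 2 gives $\mathbb EL_j^3\le CN^3$ for all $j$. Thus $\mathbb EL_\nu\le(CN^3T)^{1/3}=o(T)$.

A user that is desynchronized during round $j$ belongs to batch $j$ or batch $j+1$, and its AoS is at most $L_{j-1}+L_j$. Since $m_j\le L_j$, the AoS accumulated by slot $T$ is at most

$$\sum_{j\le\nu}L_j(L_j+L_{j+1})(L_{j-1}+L_j)\le4\sum_{j\le\nu+1}L_j^3 .$$

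Take expectations, divide by $T$ and let $T\to\infty$. ∎

## IV. Lower Bound for Linear Policies

In this section $\kappa=1$ for systematic policies and $\kappa=2$ for general linear policies. Unless stated otherwise, constants depend only on $p_+$. They never depend on the field.

### A. Redundant Slots and AoS

**Theorem 3.** If $1/2\le\rho\le2$, every linear policy with finite total AoS $A$ satisfies

$$1-\rho+C\lambda_{\max}\sqrt A\ \ge\ \frac{c}{\ln^\kappa(2+A)}. \tag{5}$$

This gives the lower bounds in Theorem 1. One of $\delta$ and $CB\sqrt A/N$ is at least half the right side of (5). In the first case $5A\ge2+A\ge\exp(c\delta^{-1/\kappa})$. In the second case either $A>N^2$ or $\ln(2+A)\le3\ln N$. Both give $A\ge c'N^2/\ln^{2\kappa}N$, with $c'$ depending also on $B$.

Call slot $t$ *redundant* if $\mathbf g_t$ lies in the span of $\mathbf g_1,\dots,\mathbf g_{t-1}$. The key fact is that serving many distinct users requires many redundant slots.

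**Theorem 4.** There are $\varepsilon,c,K_0>0$ with the following property. Fix a linear policy and a window of consecutive slots. Condition on all update times, the private randomness, and the receptions before the window. Mark $K\ge K_0$ updates that are generated in the window and belong to distinct users. With probability at least $1/2$, at least one of the following occurs:

1. More than $\varepsilon K$ marked updates are not held by their users at the end of the window.
2. The window contains more than $cK/\ln^\kappa K$ redundant slots.

*Proof of Theorem 3.* Let $\theta$ be the upper limit of the expected fraction of redundant slots. The number of nonredundant slots is the rank of the transmitted vectors, so it is at least the number of updates held by their own users. Lemma 1 gives

$$\theta\le1-\rho+6\lambda_{\max}\sqrt A. \tag{6}$$

Put $a=\lceil C_1\sqrt A\rceil$ with $C_1$ large. If $a\lambda_{\max}>1/4$, then $\lambda_{\max}\sqrt A\ge1/(8C_1)$, and (5) holds for large $C$. So assume $a\lambda_{\max}\le1/4$.

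Consider the window $[t,t+2a-1]$. Mark an update if it is generated in the first half and its source has no other update in the window. Source $n$ contributes a mark with probability $a\lambda_n(1-\lambda_n)^{2a-1}\in[a\lambda_n/2,\,a\lambda_n]$, independently of the other sources. For large $C_1$, Chebyshev's inequality gives $K_0\le a/8\le K\le4a$ with probability at least $0.9$.

A user that does not hold its marked update at the end of the window has $s_n(t+2a)\ge a$. Let $Y_t$ count the redundant slots in the window. Theorem 4 and Markov's inequality give

$$0.45\le\frac{8\,\mathbb E\sum_ns_n(t+2a)}{\varepsilon a^2}+\frac{8\ln^\kappa(4a)}{ca}\,\mathbb EY_t .$$

Averaging over $t$ yields

$$0.45\le\frac{8A}{\varepsilon a^2}+\frac{16\,\theta\ln^\kappa(4a)}c .$$

The first term is at most $0.2$ when $C_1^2\ge40/\varepsilon$. Hence $\theta\ge c/\ln^\kappa(2+A)$, and (6) completes the proof. ∎

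*Proof Sketch of Theorem 4:* The transmissions define a decreasing chain of subspaces. Each step of the chain must be explained by the users that heard it, together with a space $U$ contributed by the redundant slots. Many steps cannot be explained by their listeners alone (Lemma 4). If $U$ is small, its directions must be reused by many users and in many steps. The decoding coefficients involved then have a short description, which would predict too many future receptions (Lemma 6).

Describing a matrix by sparse row and column bases is the idea of [12]. Here the description must be decodable causally, because the code itself depends on the erasures. The full proof occupies the rest of this section.

### B. Reduction to a Chain of Subspaces

Index the marked updates and their users by $[K]$, and let $t_1$ be the last slot of the window. Work in the space with one coordinate for each update generated by slot $t_1$. Let $\mathcal N_t$ be the common kernel of $\mathbf g_1,\dots,\mathbf g_t$.

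Before the window, the projection of $\mathcal N_t$ on the marked coordinates is $\mathbb F^K$. It loses at most one dimension per slot. Call a slot where it does so a *step*. Let $V_\ell$ be the projection after the $\ell$th step, and let $S_\ell\subseteq[K]$ be the set of marked users that hear this step. If the projection is still nonzero at $t_1$, append dummy steps that set one more coordinate to zero each, with fresh independent reception sets. We obtain

$$\mathbb F^K=V_0\supset V_1\supset\dots\supset V_K=0 .$$

The space $V_\ell$ is determined before $S_\ell$ is drawn. Given the past, $S_\ell$ contains each index independently with probability at most $e^{-\eta}$, where $\eta=\ln(1/p_+)$.

For a systematic policy, induction shows that the transmitted vectors span exactly the unit vectors of the updates involved so far. Every $V_\ell$ is then a coordinate subspace.

Let $P\subseteq[K]$ be the set of users that hold their marked update at the end. For $i\in P$, write its unit vector as $\sum_{t\le t_1}\mathbf D_t(i)\mathbf g_t$, with $\mathbf D_t(i)=0$ unless user $i$ heard slot $t$. Put $\mathbf D_t(i)=0$ for $i\notin P$. Let $U\subseteq\mathbb F^K$ be the span of the vectors $\mathbf D_t$ over the redundant slots of the window.

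We claim that for every $\ell$ there are $\mathbf a_\ell\in V_{\ell-1}\setminus V_\ell$, $\mathbf u_\ell\in U$, and $\mathbf d_\ell$ supported in $S_\ell$, such that

$$\mathbf a_\ell=\mathbf d_\ell+\mathbf u_\ell\quad\text{on }P. \tag{7}$$

Suppose step $\ell$ is slot $t$, which is nonredundant. Choose $\boldsymbol\alpha$ with $\mathbf g_t\boldsymbol\alpha=1$ and $\mathbf g_{t'}\boldsymbol\alpha=0$ for all other nonredundant $t'\le t_1$. Then $\mathcal N_{t-1}=\mathcal N_t+\operatorname{span}\boldsymbol\alpha$, so the projection $\mathbf a_\ell$ of $\boldsymbol\alpha$ lies in $V_{\ell-1}\setminus V_\ell$. Applying the decoding identities to $\boldsymbol\alpha$ gives, on $P$,

$$\mathbf a_\ell=\mathbf D_t+\sum_{t<t'\le t_1,\ t'\text{ redundant}}(\mathbf g_{t'}\boldsymbol\alpha)\,\mathbf D_{t'} .$$

This is (7). At a dummy step all of $V_{\ell-1}$ vanishes on $P$, so we may take $\mathbf d_\ell=\mathbf u_\ell=\mathbf 0$.

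### C. Dense Sets

For a subspace $W\subseteq\mathbb F^K$, write

$$W(R)=\dim W|_R,\qquad W(X\mid R)=W(X\cup R)-W(R).$$

The second quantity is the dimension of the restriction to $X$ of $\{\mathbf w\in W:\mathbf w|_R=\mathbf 0\}$. It does not increase when $W$ shrinks or $R$ grows. An *information set* of $W|_R$ is a set $I\subseteq R$ with $|I|=W(I)=W(R)$. A vector of $W|_R$ is determined by its values on $I$.

**Definition 2.** A set $R$ is *$k$-dense* for $W$ if $|X|\ge k\,W(X\mid R\setminus X)$ for every $X\subseteq R$.

We use Edmonds' base packing theorem [14]. A matroid on $R$ with rank function $f$ has $k$ disjoint bases if and only if $|X|\ge k(f(R)-f(R\setminus X))$ for all $X\subseteq R$. A deterministic algorithm finds them using a number of independence tests polynomial in $|R|$ and $k$.

Thus a $k$-dense set contains $k$ disjoint information sets, and every nonzero vector of $W|_R$ has weight at least $k$. Such sets also underlie matroid and code sparsification [15], [16].

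Let $\operatorname{core}_k(W,G)$ be a maximizer $M$ of $|R|-kW(R)$ over $R\subseteq G$, chosen of largest size. Optimality shows that $M$ is $k$-dense. It also contains every $k$-dense $R\subseteq G$. Indeed, $X=R\setminus M$ satisfies $|X|\ge kW(X\mid R\cap M)\ge kW(X\mid M)$, so $M\cup X$ is a maximizer too. The core is therefore unique, and it grows when $G$ grows or $W$ shrinks.

**Lemma 3.** Let $W_0\supseteq\dots\supseteq W_K$ and $\emptyset=G_0\subseteq\dots\subseteq G_K$, with $G_\ell$ being $2k$-dense for $W_\ell$. For any subspace $U$, the sets $R_\ell=\operatorname{core}_k(W_\ell+U,G_\ell)$ increase with $\ell$, and

$$\Big|\bigcup_\ell(G_\ell\setminus R_\ell)\Big|\le2k\dim U .$$

The proof is in Appendix C.

From now on $k=\lceil c_0\ln K/\eta\rceil$, where $c_0\ge8$ is a large absolute constant. We take $K_0$ large, so that in particular $2k\le K$. Put $b=1$ for systematic policies and $b=2k$ otherwise.

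For $Q\subseteq[K]$, let $H_\ell=\operatorname{core}_{2k}(V_\ell,Q)$. Step $\ell$ is *exposed for $Q$* if

$$V_{\ell-1}(H_\ell\setminus S_\ell)>V_\ell(H_\ell\setminus S_\ell).$$

**Lemma 4.** There is $\beta>0$ such that the following holds for all sufficiently small $\varepsilon$ and large $K$. With probability at least $3/4$, every $Q$ with $|Q|\ge(1-2\varepsilon)K$ has at least $\beta K/b$ exposed steps.

The proof is in Appendix D.

Fix $\varepsilon$ small enough for Lemma 4 and such that $2h(\varepsilon)/\eta\le\beta/4$. Put

$$r=\lfloor c_*K/(b\ln K)\rfloor,$$

where $c_*$ is small enough that $2kr\le\varepsilon K$. Call the outcome *efficient* if $|P|\ge(1-\varepsilon)K$ and the window has at most $r$ redundant slots. Theorem 4 follows once we show that this has probability at most $1/2$.

### D. Predicting the Decoding Coefficients

Consider an efficient outcome, so that $\dim U\le r$. We apply Lemma 3 once to users and once to steps.

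*Users.* Put

$$G_\ell=\operatorname{core}_{2k}(V_\ell,P),\qquad R_\ell=\operatorname{core}_k(V_\ell+U,G_\ell),\qquad E=\bigcup_\ell(G_\ell\setminus R_\ell).$$

Then $|E|\le2kr$. Note that $R_0=\emptyset$, and set $R_{-1}=\emptyset$.

*Steps.* Let $U'$ be the row space of the matrix with columns $\mathbf u_1,\dots,\mathbf u_K$. Then $U'(X)$ is the rank of $\{\mathbf u_s:s\in X\}$. Put

$$\Gamma_\ell=\operatorname{core}_k(U',\{\ell,\dots,K\}),\qquad U_\ell=\operatorname{span}\{\mathbf u_s:s\in\Gamma_\ell\},\qquad E'=\{\ell:\ell\notin\Gamma_\ell\}.$$

Apply Lemma 3 with all $W_\ell=0$ and the steps in reverse order. It shows that $\Gamma_\ell$ decreases with $\ell$ and that $|E'|\le2kr$. Let $\tau(s)$ be the largest $\ell$ with $s\in\Gamma_\ell$, or $0$ if there is none. Then $\tau(s)=s$ for $s\notin E'$.

Let $\mathbf x_s$ agree with $\mathbf d_s$ on $R_{\tau(s)-1}$ and vanish elsewhere. It is supported in $S_s$. We will show that $w=\sum_s|\mathbf x_s|$ is small.

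To avoid any dependence on the field, we use an online form of the zero-pattern bounds of [17], [18]. The offline form was used for the same purpose in [13]. An *oracle* is a deterministic rule that receives polynomials one at a time and answers "zero" or "nonzero" before seeing the next.

**Lemma 5.** There is a family of at most $(2K^2(M+1))^m$ oracles with the following property. For every $\mathbf z\in\mathbb F^m$ and every sequence of at most $M$ polynomials in $m$ variables of degree at most $K$, one oracle in the family correctly reports which of them vanish at $\mathbf z$.

The proof is in Appendix E.

**Lemma 6.** In an efficient outcome, every nonzero $\mathbf x_s$ has weight at least $k$. The probability that the outcome is efficient and $w\ge w_0$ is at most $1/4$, where

$$w_0=\frac2\eta\Big(h(\varepsilon)K+8kr\ln(K+1)+\ln(4K^2)\Big).$$

*Proof.* We first select two sparse sets of entries that determine all the vectors $\mathbf x_s$.

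*1) A light set of steps.* Put $\Gamma_{K+1}=\emptyset$ and $U_{K+1}=0$. Consider the vectors $\mathbf u_s$, $s\in\Gamma_\ell\setminus\Gamma_{\ell+1}$, modulo $U_{\ell+1}$. They satisfy Edmonds' condition because $\Gamma_\ell$ is $k$-dense, so they contain $k$ disjoint bases of $U_\ell/U_{\ell+1}$. Taking unions over $\ell$ gives disjoint sets $J_1,\dots,J_k$ such that $J_j\cap\Gamma_\ell$ indexes a spanning set of $U_\ell$ for all $j,\ell$. One of them, called $J$, satisfies

$$\sum_{s\in J}|\mathbf x_s|\le w/k .$$

*2) A light set of users for each step.* Fix $s$ with $\ell=\tau(s)\ge1$, and put $R=R_{\ell-1}$. For every $s'\in\Gamma_\ell$ we have $R\subseteq R_{\tau(s')-1}\subseteq P$. So (7) gives $\mathbf x_{s'}=\mathbf a_{s'}-\mathbf u_{s'}$ on $R$. Also $\mathbf a_{s'}\in V_{\ell-1}$, since $s'\ge\ell$. Therefore

$$W_s:=\big(V_{\ell-1}+\operatorname{span}\{\mathbf x_{s'}:s'\in J\cap\Gamma_\ell\}\big)\big|_R=(V_{\ell-1}+U_\ell)|_R, \tag{8}$$

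and this space contains $\mathbf x_s|_R$.

The set $R$ is $k$-dense for $V_{\ell-1}+U$, hence for its subspace $V_{\ell-1}+U_\ell$. This proves the first assertion of the lemma. Run Edmonds' algorithm to obtain $k$ disjoint information sets of $W_s$. Let $I_s$ be one on which $\mathbf x_s$ has at most $|\mathbf x_s|/k$ nonzero entries.

*3) The description.* Record the following data.

- The set $P$; the set $E$, with the first $\ell$ (if any) at which each member enters $R_\ell$; and the set $E'$, with the values of $\tau$ on it. There are at most $D_0=e^{h(\varepsilon)K}(K+1)^{8kr}$ choices.
- The positions $(s,i)$ of the nonzero entries of $\mathbf x_s$ for $s\in J$.
- The positions $(s,i)$ of the nonzero entries of $\mathbf x_s$ on $I_s$, for all $s$.

Each of the two lists has at most $\lfloor w/k\rfloor$ positions. Collect the values at these positions in a vector $\mathbf z\in\mathbb F^m$, padded to length $m=2\lfloor w/k\rfloor$.

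*4) Causal reconstruction.* Given these data and $\mathbf z$, the support of $\mathbf x_s$ can be computed from $V_0,\dots,V_{s-1}$, and thus before $S_s$ is drawn. The first item determines $\tau$, and hence all $\Gamma_\ell$. With $\ell=\tau(s)$ and the known space $V_{\ell-1}$, it determines $G_{\ell-1}$ and $R=R_{\ell-1}$. The first list then gives generators of $W_s$ by (8).

If the second list has no position for $s$, then $\mathbf x_s=\mathbf 0$. Otherwise run Edmonds' algorithm. Any listed position identifies $I_s$ among its disjoint outputs. For $i\in R\setminus I_s$, we have $\mathbf x_s(i)=0$ exactly when the extension of $\mathbf x_s|_{I_s}$ by zero lies in $W_s|_{I_s\cup\{i\}}$.

This procedure uses $\mathbf z$ only to find ranks of matrices whose entries are known constants or coordinates of $\mathbf z$. These matrices have at most $K$ rows and $2K+1$ columns. A rank can be found by enlarging a nonzero minor one row and column at a time. The whole reconstruction therefore asks at most $M=K^{O(1)}$ questions of the form "does this polynomial of degree at most $K$ vanish at $\mathbf z$?"

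Replace $\mathbf z$ in the description by the oracle of Lemma 5 that answers these questions correctly. By induction on the questions, the reconstruction is unchanged. The number of descriptions for a given $w$ is at most

$$D_0\big((K^2+1)\cdot2K^2(M+1)\big)^m=D_0K^{O(w/k)}\le D_0e^{\eta w/2}.$$

The implied constants are absolute, and the last inequality fixes our choice of $c_0$.

*5) Union bound.* Fix any description and run it on an arbitrary outcome. It produces sets $\hat S_s$, each determined before $S_s$ is drawn. If the procedure fails or exceeds $M$ questions, let it output empty sets from then on. The partial products of

$$\prod_se^{\eta|\hat S_s|}\,\mathbf 1\{\hat S_s\subseteq S_s\}$$

form a supermartingale. So the probability that $\hat S_s\subseteq S_s$ for all $s$ and $\sum_s|\hat S_s|=w$ is at most $e^{-\eta w}$.

Every efficient outcome satisfies this event for its own description. Summing over descriptions and over $w_0\le w\le K^2$ gives at most $K^2D_0e^{-\eta w_0/2}=1/4$. ∎

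### E. Proof of Theorem 4

Suppose that the outcome is efficient, that $w<w_0$, and that the conclusion of Lemma 4 holds. We derive a contradiction. Lemmas 4 and 6 then show that an efficient outcome has probability at most $1/2$.

Take $Q=P\setminus E$, so that $|Q|\ge(1-2\varepsilon)K$. Monotonicity of cores gives

$$H_\ell\subseteq G_\ell\setminus E\subseteq R_\ell .$$

The subspaces $U^0_\ell=\{\mathbf u\in U:\mathbf u|_{R_\ell}\in V_\ell|_{R_\ell}\}$ decrease with $\ell$. Discard the following steps:

- those in $E'$, at most $2kr$ in number;
- those with $\mathbf x_\ell\ne\mathbf 0$, at most $w_0/k$ in number;
- those with $U^0_\ell\ne U^0_{\ell-1}$, at most $r$ in number.

For any remaining step, $\tau(\ell)=\ell$ and $\mathbf d_\ell$ vanishes on $R_{\ell-1}$. By (7), $\mathbf u_\ell=\mathbf a_\ell$ there. Hence $\mathbf u_\ell\in U^0_{\ell-1}=U^0_\ell$, so $\mathbf u_\ell$ agrees on $R_\ell$ with a vector of $V_\ell$.

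On $H_\ell\setminus S_\ell\subseteq R_\ell$ we also have $\mathbf d_\ell=\mathbf 0$, and thus $\mathbf a_\ell=\mathbf u_\ell$. Since $V_{\ell-1}=V_\ell+\operatorname{span}\mathbf a_\ell$, the spaces $V_{\ell-1}$ and $V_\ell$ have the same restriction to this set. So the step is not exposed.

Every exposed step has therefore been discarded. Lemma 4 and the choice of $\varepsilon$ give

$$\frac{\beta K}b\le3kr+\frac{w_0}k\le\frac{\beta K}{4k}+C(r+1)\ln K .$$

Since $b\le2k$, it follows that $\beta K/(2b)\le Cc_*K/b+C\ln K$. This is false for small $c_*$ and large $K$. Finally, $b\ln K=O(\ln^\kappa K)$, which gives the bound stated in the theorem. ∎

## V. Conclusions

We studied AoS in the network of [1], with overhearing and feedback from all users, success probabilities bounded away from 0 and 1, and update rates $O(1/N)$. Linear coding moves the boundary of bounded total AoS from $\sum_n\lambda_n/p_n=1$ to $\sum_n\lambda_n=1$. Packet loss still governs the cost of approaching this boundary. For large $N$, the cost is $e^{\Theta(1/\delta)}$ for systematic codes and superpolynomial in $1/\delta$ for every scalar linear code.

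Two questions remain. The first is whether $A^*_{\rm lin}$ is also $e^{\Theta(1/\delta)}$. The only loss in our proof is the factor $b$ in Lemma 4. The second is whether splitting updates into subpackets, or nonlinear coding, can make the cost polynomial.

## Appendix A: Proof of Lemma 1

An update of source $n$ in slot $t$ forces $s_n(t+1)\ge1$. Hence $A\ge\rho\ge1/2$.

Put $x=\lceil\sqrt A\rceil$. A user with $1\le s_n(t)\le x$ had an update in the last $x$ slots, so the expected number of such users is at most $\rho x$. At most $\sum_ns_n(t)/x$ users have $s_n(t)>x$. The required upper limit is therefore at most $\rho x+A/x\le3\sqrt A+2\le6\sqrt A$.

Consider the slots $t\le T$ in which $s_n(t)=0$ and source $n$ generates an update. These two events are independent, so the expected number of such slots is $\lambda_n(T-y_n(T))$. If $t<t'$ are consecutive such slots, then at time $t'$ user $n$ holds an update generated in $[t,t')$. These updates are distinct for distinct pairs, which proves the last claim. ∎

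## Appendix B: Proof of Lemma 2

Write $p=p_-$. If $\omega$ users are picked in Step 3, the number that hear the packet lies in $[0,\omega]$ and has mean at least $p\omega$. It is therefore at least $p\omega/2$ with conditional probability at least $p/2$. Call such a slot *good*.

Given the past, the waiting time for the next good slot has third moment bounded by a constant. By Minkowski's inequality, if at most $x$ good slots can occur, the length of Step 3 has $\|\cdot\|_3$-norm at most $Cx$. We may always take $x=m$, which settles bounded $m$.

Now let $m$ be large. The edges of the adjacency graph on the batch are independent, each with probability at least $q=p^2$. By the Chernoff bound, a fixed set of $j$ vertices spans fewer than $\frac q2\binom j2$ edges with probability at most $\exp(-qj(j-1)/16)$. There are at most $m^j$ such sets. Hence, except with probability $e^{-cm}$, every set of $j\ge\sqrt m$ vertices contains a vertex with at least $qj/4$ neighbors in the set.

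On this event, whenever at least $m^{3/4}$ users are pending, the greedy rule picks at least

$$\omega_0=\Big\lfloor\frac{\ln m}{4\ln(4/q)}\Big\rfloor$$

users. So at most $2m/(p\omega_0)+m^{3/4}\le Cm/\ln m$ good slots can occur. The exceptional event contributes at most $Cme^{-cm/3}$ to the norm. Adding the $m$ slots of Step 2 proves the lemma. ∎

## Appendix C: Proof of Lemma 3

The sets $R_\ell$ increase by monotonicity of cores. Put

$$\chi_\ell(R)=(W_\ell+U)(R)-W_\ell(R).$$

This is the codimension in $U$ of $\{\mathbf u\in U:\mathbf u|_R\in W_\ell|_R\}$. It is nondecreasing in both $\ell$ and $R$, and it is at most $\dim U$.

For $R\subseteq G_\ell$, define

$$\Psi_\ell(R)=|G_\ell\setminus R|+k\chi_\ell(R)-kW_\ell(G_\ell\mid R).$$

This differs from $k(W_\ell+U)(R)-|R|$ by a term independent of $R$, so $R_\ell$ minimizes it. Let $\psi_\ell$ be the minimum. Then $\psi_0=0$ and $\psi_K\le\Psi_K(G_K)\le k\dim U$.

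Put $E_\ell=G_\ell\setminus(G_{\ell-1}\cup R_\ell)$ and $R'=R_\ell\cap G_{\ell-1}$. We have

$$|G_\ell\setminus R_\ell|=|E_\ell|+|G_{\ell-1}\setminus R'|,\qquad\chi_\ell(R_\ell)\ge\chi_{\ell-1}(R').$$

Since $G_\ell$ is $2k$-dense for $W_\ell$,

$$W_\ell(G_\ell\mid R_\ell)=W_\ell(G_{\ell-1}\mid R_\ell)+W_\ell(E_\ell\mid G_\ell\setminus E_\ell)\le W_{\ell-1}(G_{\ell-1}\mid R')+\frac{|E_\ell|}{2k}.$$

Together these give

$$\psi_\ell\ge\Psi_{\ell-1}(R')+|E_\ell|/2\ge\psi_{\ell-1}+|E_\ell|/2 .$$

Thus $\sum_\ell|E_\ell|\le2k\dim U$. Because $R_\ell$ increases, an element of $G_\ell\setminus R_\ell$ belongs to $E_j$, where $j$ is the first index with that element in $G_j$. This proves the lemma. ∎

## Appendix D: Proof of Lemma 4

Fix $Q$ with $|Q|\ge K/2$. Put

$$\phi_\ell=\max_{R\subseteq Q}\big(|R|-2kV_\ell(R)\big),\qquad\Delta_\ell=\phi_\ell-\phi_{\ell-1}.$$

The integers $\Delta_\ell$ lie in $[0,2k]$ and sum to $|Q|$. Each is determined before $S_\ell$ is drawn. If the $V_\ell$ are coordinate subspaces, $\phi_\ell$ counts the coordinates of $Q$ on which $V_\ell$ vanishes, so $\Delta_\ell\le1$. In all cases $\Delta_\ell\le b$.

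*One step.* Condition on the past, suppose $\Delta=\Delta_\ell\ge1$, and write $H=H_\ell$. Choose any $\mathbf a\in V_{\ell-1}\setminus V_\ell$ and consider the affine space $\mathcal X=(\mathbf a+V_\ell)|_H$. If the step is not exposed, some vector of $\mathcal X$ is supported in $S_\ell$. We may choose it with inclusion-minimal support in $\mathcal X$. We count the possibilities.

First, every vector of $\mathcal X$ has weight at least $\Delta$. If its support is $X$, then $V_{\ell-1}(H\setminus X)=V_\ell(H\setminus X)\le V_\ell(H)$. Hence $\phi_{\ell-1}\ge\phi_\ell-|X|$.

Second, $V_\ell|_H$ has $2k$ disjoint information sets. Distinct vectors of $\mathcal X$ therefore differ in at least $2k$ places, and at most one has weight below $k$.

Third, let $\mathbf v\in\mathcal X$ have minimal support and weight $j\ge k$. On one of these information sets it has $g\le j/(2k)$ nonzero entries. The vectors of $\mathcal X$ that vanish on the rest of this information set form an affine space of dimension $g$. No other vector of $\mathcal X$ vanishes at all the zeros of $\mathbf v$, since the line through two such vectors would contain one of smaller support. So $g$ further zeros determine $\mathbf v$. The number of such $\mathbf v$ is at most

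$$2k(K+1)^{j/k}\le K^{3j/k}\le e^{\eta j/2}.$$

Using $e^{-\eta k/4}\le K^{-2}$ and $1\le\Delta\le2k$, we obtain for large $K$

$$\Pr(\text{step not exposed})\le e^{-\eta\Delta}+Ke^{-\eta k/2}\le e^{-\eta\Delta/8}\big(e^{-7\eta/8}+1/K\big)\le\gamma^\Delta,$$

where $\gamma=e^{-\eta/8}$.

*All steps.* Put $\zeta=(1-\gamma)/2$. Let $F_\ell=\Delta_\ell$ if step $\ell$ is exposed and $F_\ell=0$ otherwise. For $\Delta_\ell\ge1$,

$$\mathbb E[\zeta^{F_\ell}\mid\text{past}]\le\gamma^{\Delta_\ell}+\zeta^{\Delta_\ell}\le(1-\zeta)^{\Delta_\ell}.$$

The outer inequality also holds when $\Delta_\ell=0$. Since $\sum_\ell\Delta_\ell=|Q|$, the resulting supermartingale gives $\mathbb E\,\zeta^{\sum_\ell F_\ell}\le(1-\zeta)^{K/2}$. With $\beta=\zeta/(4\ln(1/\zeta))$, Markov's inequality yields

$$\Pr\Big(\sum_\ell F_\ell\le\beta K\Big)\le e^{-\zeta K/4}.$$

Take $\varepsilon\le1/4$ with $h(2\varepsilon)\le\zeta/8$. There are at most $e^{\zeta K/8}$ sets $Q$ of size at least $(1-2\varepsilon)K$. For large $K$, with probability at least $3/4$ all of them satisfy $\sum_\ell F_\ell>\beta K$. Since $F_\ell\le b$, the lemma follows. ∎

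## Appendix E: Proof of Lemma 5

Work over the algebraic closure of $\mathbb F$. We use Bézout's inequality [17] in the following form. Suppose a polynomial $f$ of degree at most $K$ does not vanish identically on an irreducible affine variety $Z$. Then the irreducible components of $Z\cap\{f=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $K\deg Z$.

An oracle in the family is specified by at most $m$ *listed times* in $[M]$, each with a positive integer index. The product of the indices is required to be at most $K^m$. The oracle maintains an irreducible variety $Z$, initially the whole space, and treats each polynomial $f$ as follows.

- At an unlisted time, it answers "zero" exactly when $f$ vanishes identically on $Z$.
- At a listed time with index $i$, it answers "zero". It replaces $Z$ by the $i$th component of $Z\cap\{f=0\}$, if there is one. Components are ordered by decreasing degree, with ties broken in a fixed way.

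Given $\mathbf z$ and the sequence of polynomials, list exactly the times at which $f(\mathbf z)=0$ but $f$ does not vanish identically on $Z$. At each of them choose a component containing $\mathbf z$. Then $\mathbf z\in Z$ throughout, and all answers are correct.

Each listed time lowers the dimension, so there are at most $m$ of them. A listed time with index $i$ multiplies the degree of $Z$ by at most $K/i$. The degree starts at one and never falls below one, so the product of the indices is at most $K^m$.

There are at most $(M+1)^m$ sets of listed times. After padding with ones, the number of admissible index sequences is at most

$$\sum_{i_1,\dots,i_m\ge1}\Big(\frac{K^m}{i_1\cdots i_m}\Big)^2\le(2K^2)^m .$$

Multiplying the two counts proves the lemma. ∎
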